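# On the Exhaustivity of Simplicial Partitioning with Vanishing Margins

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dickinson showed that a sequence of simplicial partitions is exhaustive if the freely chosen subdivisions respect a fixed margin $\lambda$ and every $q$th step bisects a longest edge. We ask how quickly a nonincreasing margin $\lambda_i$ may tend to zero. We assume that $q\ge3$, and that free bisections may use any edge whose length is at least a fixed fraction $\eta<\frac12$ of the diameter.

If each free step splits a single simplex, exhaustivity can be guaranteed exactly when $\sum\lambda_i/i=\infty$. If each free step splits all simplices around an edge, then in dimension at least five the longest-edge rule guarantees it exactly when $\sum\lambda_i/(i\log i)=\infty$. For the latter kind of step we give a better controlling rule, and counter examples which defeat every rule. Together they show that exhaustivity can be guaranteed in all dimensions if and only if $\liminf\log(1/\lambda_i)/\log\log i=0$.

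**Mathematics Subject Classification:** 65K99; 90C26; 91A46

**Keywords:** Simplices; Partitioning; Exhaustivity; Controlling Bisections; Lower Bounds

## 1 Introduction

Many algorithms in global optimisation refine a simplicial partition step by step, and their convergence proofs require the pieces to become small [2, 5, 9]. In practice most steps follow a heuristic, and an occasional controlling step is inserted to force the diameter down. Dickinson [3] showed that this can fail, and that it works under suitable restrictions on the heuristic. In this article we study how far these restrictions can be relaxed.

Let $\Delta=[\mathbf v_1,\dots,\mathbf v_p]$ be a simplex with $p\ge3$ vertices and Euclidean diameter $L$. A *partition* of $\Delta$ is a finite set of simplices of the same dimension, with disjoint relative interiors, whose union is $\Delta$. We start from $\mathcal P_0=\{\Delta\}$, and step $i$ refines $\mathcal P_{i-1}$ to $\mathcal P_i$. We write $\delta_i$ for the largest edge length in $\mathcal P_i$. This is nonincreasing, and the sequence is *exhaustive* if $\delta_i\to0$.

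### 1.1 Partitioning methods

Throughout, we fix an integer $q\ge3$, a number $\eta\in(0,\frac12)$ and a nonincreasing sequence of *margins* $\lambda_i\in(0,\frac12]$.

To *bisect* an edge $\{\mathbf u,\mathbf v\}$ of a simplex, we choose $\mathbf w=\alpha\mathbf u+(1-\alpha)\mathbf v$ with $0<\alpha<1$, and form two simplices by putting $\mathbf w$ in place of $\mathbf u$ and of $\mathbf v$ respectively. Step $i$ is *controlling* if $q$ divides $i$, and *free* otherwise. We consider three kinds of free step, corresponding to Algorithms 1 to 3 of [3]. Each run uses one kind only.

- **Single bisection.** An edge of length at least $\eta\delta_{i-1}$ is bisected in one subsimplex, with $\alpha\in[\lambda_i,1-\lambda_i]$.
- **Simultaneous bisection.** The same is done, with one point $\mathbf w$, in all subsimplices having this edge.
- **Radial subdivision.** A point $\mathbf w$ of one subsimplex is chosen, with $0<\|\mathbf w-\mathbf v\|<(1-\lambda_i)\delta_{i-1}$ for each of its vertices $\mathbf v$. The subsimplex is replaced by the convex hulls of $\mathbf w$ with the facets not containing $\mathbf w$. Here we assume $\lambda_i\le\frac18$, so that the midpoint of a longest edge is always allowed.

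Controlling steps are simultaneous bisections. A *controlling rule* may choose any edge and any $\alpha\in(0,1)$, using the whole history. A *longest-edge rule* always chooses a longest edge and $\alpha\in[\lambda_i,1-\lambda_i]$. A rule is *safe* if the sequence is exhaustive however the free steps are chosen.

We shall use the following estimate from [3, Lemmas 2.2 and 3.6]. Suppose that the distances between $\mathbf u,\mathbf v,\mathbf y$ are at most $D$, that $\|\mathbf u-\mathbf v\|\ge\eta D$, and that $\alpha\in[\lambda,1-\lambda]$. The identity
$$\|\mathbf w-\mathbf y\|^2=\alpha\|\mathbf u-\mathbf y\|^2+(1-\alpha)\|\mathbf v-\mathbf y\|^2-\alpha(1-\alpha)\|\mathbf u-\mathbf v\|^2$$
then gives
$$\|\mathbf w-\mathbf y\|\le(1-\lambda\eta^2/4)D.\tag{1}$$
We also use Cauchy condensation. For any $c,C>1$, the series $\sum\lambda_i/i$ converges if and only if $\sum_j\lambda_{\lceil c^j\rceil}$ does, and $\sum_{i\ge2}\lambda_i/(i\log i)$ converges if and only if $\sum_j\lambda_{\lceil C^{c^j}\rceil}$ does.

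### 1.2 Earlier work and results

Without free steps, longest-edge bisection is exhaustive. This was shown by Kearfott [6] for midpoints and by Horst [5] for any fixed margin. The condition on radial subdivisions goes back to Tuy [9]. Recent counter examples for longest-edge bisection [1, 7] concern the shapes of the simplices rather than their diameters.

Dickinson proved that longest-edge rules are safe for a constant margin [3, Theorem 3.3]. He also showed that unrestricted free steps can defeat every rule [3, Example 2.1], and gave a nested sequence of simplices which does not shrink when the margin decays geometrically [3, Example 5.1]. We know of no earlier criterion for the range in between.

When free steps split one simplex at a time, the longest edge is the best possible choice.

**Theorem 1.1.** *Let the free steps be single bisections, or radial subdivisions. If $\sum\lambda_i/i=\infty$, then every longest-edge rule is safe. Otherwise no controlling rule is safe.*

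For simultaneous bisections this is no longer true.

**Theorem 1.2.** *Let the free steps be simultaneous bisections, and let $p\ge6$. A longest-edge rule is safe if and only if $\sum_{i\ge2}\lambda_i/(i\log i)=\infty$.*

Our main result describes what other rules can achieve. Define
$$\sigma:=\liminf_{i\to\infty}\frac{\log(1/\lambda_i)}{\log\log i},\qquad \kappa_-:=\max\Big\{1,\Big\lfloor\log_3\frac{3p}4\Big\rfloor\Big\},\qquad \kappa_+:=\Big\lfloor\frac{p-1}2\Big\rfloor .$$

**Theorem 1.3.** *Let the free steps be simultaneous bisections. If $\sigma<1/\kappa_+$, then the rule in Method 4.1 is safe. If $\sigma>1/\kappa_-$, then no controlling rule is safe. In particular, every simplex of every dimension admits a safe rule if and only if $\sigma=0$.*

For example, margins of order $(\log\log i)^{-2}$ are too small for longest-edge rules when $p\ge6$, but Method 4.1 handles them in every dimension. For any $\varepsilon>0$, margins of order $(\log i)^{-\varepsilon}$ are too small for every rule once the dimension is large.

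The same proofs give bounds for a constant margin $\lambda$. Let $K(\lambda)$ be the least $n$ for which some rule guarantees $\delta_n\le L/2$. The bound in [3, Lemma 3.5] is $\log K(\lambda)\le2^{O(1/\lambda)}$. The right-hand side can be replaced by a polynomial in $1/\lambda$, but its degree must grow with the dimension.

**Theorem 1.4.** *Let the free steps be simultaneous bisections. For fixed $\Delta,q,\eta$ and $\lambda\to0$,*
$$\lambda^{-\kappa_-+o(1)}\le\log K(\lambda)\le\lambda^{-\kappa_++o(1)}.$$

Sections 2 and 3 contain the counter examples for arbitrary rules. Section 4 presents the new rule, and Section 5 returns to the longest edge.

## 2 A Counter Example for Every Controlling Rule

In our counter examples we choose the free steps, and call them *moves*. At least two moves lie between any two controlling steps. Hence
$$\text{a period with } n \text{ moves contains at most } 1+n/2 \text{ controlling steps.}\tag{2}$$

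We move arbitrarily until a step $i_0\ge0$ divisible by $q$. We then rescale so that $\delta_{i_0}=1$, and fix a longest edge $\{\mathbf r,\mathbf b\}$. Put $\theta:=\min\{\frac12-\eta,\frac15\}$. A vertex is *red* if it is within distance $\theta$ of $\mathbf r$, and *blue* if it is within distance $\theta$ of $\mathbf b$. The distance concerned is its *offset*.

A *bridge* is an edge with one red and one blue end. Its length is at least $\max\{2\eta,\frac35\}$. If bridges occur at arbitrarily late steps, then the sequence is not exhaustive. We describe each construction assuming that the offsets stay below $\theta$, and verify this when we choose the parameters.

To bisect $\{\mathbf u,\mathbf x\}$ *near* $\mathbf u$ at step $i$ means to use $\mathbf w=(1-\mu)\mathbf u+\mu\mathbf x$, for a parameter $\mu\in[\lambda_i,\frac12]$. This is allowed if $\|\mathbf u-\mathbf x\|\ge\eta$, and it gives $\|\mathbf w-\mathbf u\|\le\mu$.

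Suppose that $[\mathbf u,\mathbf v,\mathbf x]$ is a face of a subsimplex and $\{\mathbf u,\mathbf v\}$ is a bridge. Let $\mathbf u$ be an end farthest from $\mathbf x$, so that $\|\mathbf u-\mathbf x\|\ge\eta$. To *pull* $\mathbf x$ to the bridge is to bisect $\{\mathbf u,\mathbf x\}$ near $\mathbf u$. The bridge survives and $\{\mathbf w,\mathbf v\}$ is a new bridge. If $\{\mathbf u,\mathbf x\}$ was a bridge, then so is $\{\mathbf w,\mathbf x\}$.

**Lemma 2.1.** *Start with a list of two bridges, of generation $0$. At each move, pull a vertex to a listed bridge of least generation $j$, creating a new vertex $\mathbf w$. Add $\{\mathbf w,\mathbf v\}$ to the list, and if $\{\mathbf u,\mathbf x\}$ was listed, replace it by $\{\mathbf w,\mathbf x\}$. Give the new entries generation $j+1$. Delete any entry bisected by a controlling step.*

*Then after $n$ moves the list has at least $1+n/2$ entries, and a move using generation $j\ge1$ is preceded by at least $(4/3)^{j-1}$ moves.*

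*Proof.* Each move lengthens the list by one, so the first claim follows from (2).

Let $n_j$ be the number of moves made when the least generation reaches $j$. At that moment all entries have generation $j$, and each later step removes at most one of them. Thus $m=n_{j+1}-n_j$ satisfies $m+1+m/2\ge1+n_j/2$. This gives $n_{j+1}\ge\frac43n_j$, and clearly $n_1\ge1$. $\square$

**Example 2.2.** Suppose that $\sum\lambda_i/i<\infty$, and consider single bisections. One pull to $\{\mathbf r,\mathbf b\}$ gives two bridges, and we then follow Lemma 2.1 forever. At step $i$ we choose $\mu\in[65\lambda_i,66\lambda_i]$ so that $\mathbf w$ is not an existing vertex. By induction on the generation, all offsets in the list are at most
$$66\Big(2\lambda_{i_0+1}+\sum_{j\ge0}\lambda_{i_0+\lceil(4/3)^j\rceil}\Big).$$
By condensation and dominated convergence, this is less than $\theta$ for large $i_0$. The list is never empty, so no rule is safe.

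For radial subdivisions, use the same moves with $\eta=\frac14$. By (1), the point $\mathbf w$ is within $(1-\mu/64)\delta_{i-1}<(1-\lambda_i)\delta_{i-1}$ of every vertex of its subsimplex. Each move is therefore an allowed radial subdivision. This proves the second half of Theorem 1.1.

## 3 Counter Examples in Higher Dimensions

In Example 2.2, each doubling of the number of bridges adds about $\mu$ to the offsets. With simultaneous bisections we can do much better. We shall produce red vertices in one face and blue vertices in the opposite face, and show that many red–blue pairs are edges. In the first face only the red offsets need to stay very small, and in the second only the blue ones. This saving can be iterated.

In this section and the next, all bisections are simultaneous, so each $\mathcal P_i$ is a triangulation. A face survives a step unless one of its edges is bisected. A *cell* is a face of the current partition or of an earlier one. The current partition triangulates every cell, and this triangulation changes only when an edge contained in the cell is bisected. The *size* of a cell is its dimension plus one. The *carrier* $C_i(\mathbf x)$ is the smallest face of $\mathcal P_i$ containing the point $\mathbf x$.

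**Definition 3.1.** A *procedure* in a cell is a strategy whose moves bisect edges in that cell, using a fixed $\mu$. It must succeed whenever at least two of its moves lie between any two controlling steps in the cell. It ends immediately after its last move.

A *seed* is a cell with two designated bridges in it. An *$(m,g)$-multiplier* is a procedure which, from any seed of size $m$, produces $2^g$ pairwise disjoint seeds of size $m$ inside it. We call $g$ its *exponent*.

A procedure has *red cost* $c$ if the red offsets of its output bridges exceed the largest red offset of its input bridges by at most $c\mu$. The *blue cost* is defined in the same way. It has *peak* $c$ if no offset that it uses exceeds the largest input offset by more than $c\mu$.

We begin by turning many bridges into many seeds.

**Lemma 3.2.** *Fix $m\ge3$ and $Q\ge0$. Given $8^{m+Q}N$ bridges in a cell of size $m$, a procedure with $O(N)$ moves does the following.*

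1. *It forms $N$ disjoint faces of size $m$, with costs and peak $2$. All their vertices are coloured, and each face contains both colours.*
2. *It then makes up to $Q$ further moves of our choice in each face.*

*When it ends, no controlling step has bisected an edge in these faces since they were formed.*

*Proof.* We work with *objects*, initially the given bridges, and apply the following sequence of moves to each.

First bisect the bridge $\{\mathbf u,\mathbf v\}$ near $\mathbf u$, and keep $\{\mathbf u',\mathbf v\}$. Next bisect this near $\mathbf v$, and keep $\{\mathbf u',\mathbf v'\}$. The objects now have no vertices in common. While an object is a face of size less than $m$, some vertex $\mathbf x$ in the cell extends it to a larger face. Pull $\mathbf x$ to $\{\mathbf u',\mathbf v'\}$ and add the new vertex to the object. After $m$ moves in all, the object is a face as in part 1. Finally make the further moves.

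We carry this out in $m+Q$ passes, each advancing objects by one move. An object needing no more moves counts as advanced. We discard an object if a controlling step bisects an edge in it.

Objects never share an edge, so a controlling step discards at most one. A move for one object never bisects an edge of another. Indeed, in the first two passes it bisects the object itself, and afterwards the objects are disjoint and the bisected edge has an end in the object being advanced.

Suppose that a pass starts with $8N'$ objects. By (2), after $n$ moves at least $n/2-1$ advanced objects remain. We therefore have $N'$ of them within $2N'+2$ moves. At most $3N'+4\le8N'$ objects have been advanced or discarded by then, so we do not run out. We keep $N'$ advanced objects for the next pass. $\square$

A face as in part 1 is a seed. Combining Lemmas 2.1 and 3.2, we get the following.

**Corollary 3.3.** *For fixed $m\ge3$ and every integer $g\ge0$, there is an $(m,g)$-multiplier with $O(2^g)$ moves, whose costs and peak are $O(g+1)$.*

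For $g=0$ we always use the multiplier which does nothing.

Multipliers can be applied repeatedly, in what we call a *cascade*. We start with disjoint seeds of generation $1$, and a multiplier applied to a seed of generation $j$ produces seeds of generation $j+1$. A seed is *active* from the moment it is produced until its multiplier ends. Seeds of the final generation are never active.

After a controlling step in an active seed, we give the next two moves to that seed, as long as it remains active. Every other move goes to an active seed of least generation. The active seeds are disjoint, so each multiplier runs under the conditions of Definition 3.1.

The next lemma is the main step.

**Lemma 3.4.** *Let $m=m'+m''$ with $m',m''\ge3$. Let $s_1\le\dots\le s_{J+1}$ and $t_1\le\dots\le t_{J+1}$ be nonnegative integers with $s_1=t_1$. For each $j\le J$, suppose we have a "left" $(m',s_{j+1}-s_j)$-multiplier and a "right" $(m'',t_{j+1}-t_j)$-multiplier. Suppose that each uses at most $A$ moves per seed produced, and that*
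$$A\sum_{j=1}^J\frac{2^{s_{j+1}}+2^{t_{j+1}}}{2^{s_j+t_j}}\le\frac12.\tag{3}$$
*If $g:=s_{J+1}+t_{J+1}-3m-1\ge0$, then there is an $(m,g)$-multiplier with $O(2^g)$ moves such that, up to an additive $O(1)$,*

- *its red cost is the sum of the left red costs,*
- *its blue cost is the sum of the right blue costs,*
- *its peak is the sum of all the costs plus the largest peak.*

*The implied constants depend only on $m$ and $s_1$.*

*Proof.* Apply Lemma 2.1, and then Lemma 3.2 with $N=1$. In $O(1)$ moves we obtain a coloured face of size $m$, in which we may make any fixed number of undisturbed moves. We use them as follows.

If one colour occurs at only one vertex, bisect a bridge near that vertex and keep the half containing it. Now each colour occurs at least twice. Split the vertices between two disjoint faces $F'$ and $F''$, of sizes $m'$ and $m''$, each containing both colours. Use Corollary 3.3 to produce $2^{s_1}$ seeds in each.

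Next run one cascade on all these seeds, with the left multipliers in $F'$ and the right ones in $F''$. From each final seed in $F'$ take a red end $\mathbf x$ of a designated bridge, and from each final seed in $F''$ take a blue end $\mathbf y$. We claim that at least half of the pairs $\{\mathbf x,\mathbf y\}$ are edges when the cascade ends.

Call step $i$ a *cross step* if it bisects an edge $\{\mathbf u,\mathbf v\}$ with $\mathbf u\in F'$ and $\mathbf v\in F''$. Only controlling steps during the cascade can do this. Say that it *spoils* $(\mathbf x,\mathbf y)$ if $\mathbf u\in C_{i-1}(\mathbf x)$ and $\mathbf v\in C_{i-1}(\mathbf y)$.

For a pair which is never spoiled, the two carriers always span a face. This holds when $F'$ and $F''$ are chosen. If a step bisects an edge of the spanned face, then this edge lies in one of the carriers, say that of $\mathbf x$. Each half of this carrier spans a face with the carrier of $\mathbf y$, and the new carrier of $\mathbf x$ is a face of one half. The property is thus preserved, and at the end $\{\mathbf x,\mathbf y\}$ is an edge.

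Now consider a cross step made while the least active generation is $j$. It lies in no seed, so the next move goes to a seed of generation $j$. There are therefore at most $A(2^{s_{j+1}}+2^{t_{j+1}})$ such steps.

At such a step all seeds of generation $j$ have been produced. They are disjoint cells, and the carrier of $\mathbf x$ or $\mathbf y$ lies in the one from which that vertex descends. Hence $\mathbf u$ and $\mathbf v$ determine the generation $j$ ancestors of any spoiled pair. On each side, all seeds of generation $j$ have equally many final descendants. The step thus spoils at most a fraction $2^{-s_j-t_j}$ of the pairs, and (3) proves the claim.

We now have at least $2^{s_{J+1}+t_{J+1}-1}=8^m2^g$ bridges. By (3), the cascade took at most this many moves. Lemma 3.2 with $Q=0$ turns the bridges into $2^g$ seeds. The bounds on the costs and peak follow by adding along lines of descent, since the red ends come from $F'$ and the blue ends from $F''$. $\square$

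We now apply this recursively. Put
$$m_0=m_0^*=3,\qquad m_k=2\cdot3^k,\quad m_k^*=4\cdot3^k\quad(k\ge1),$$
so that $m_k=m_{k-1}+m_{k-1}^*$ and $m_k^*=2m_k$ for $k\ge1$. Let $\Lambda=2^\ell$ for an integer $\ell$. We write $\tilde O(X)$ for a quantity bounded by $\ell^CX$, where $C$ depends only on $k$ and $m$.

**Lemma 3.5.** *Fix $k\ge0$ and $m$, and let $\ell$ be sufficiently large. For every integer $0\le g\le\ell\Lambda^k$ there are $(m,g)$-multipliers as follows, each with $O(2^g)$ moves and peak $\tilde O(\Lambda)$.*

*(a) If $m\ge m_k$, there is one with red cost $\tilde O(1)$ and blue cost $\tilde O(\Lambda)$.*

*(b) If $m\ge m_k^*$, there is one with both costs $\tilde O(1)$.*

*Proof.* Corollary 3.3 covers $g\le6\ell$, and in particular $k=0$. Let $k\ge1$ and $g>6\ell$, and assume the result for $k-1$.

Both parts use Lemma 3.4, with a constant $A$ independent of $g$ and $\ell$. Both begin with a *warm-up* to a target $e\ge2\ell$. In this we take $s_j=t_j$, start from a constant $s_1\ge3$, and put
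$$s_{j+1}=\min\{e,\ s_j+\lfloor s_j/3\rfloor\}$$
until $e$ is reached. The warm-up has $O(\log e)$ generations and uses exponents at most $e/3$. It contributes at most $2A\sum_{s\ge s_1}2^{-2s/3}$ to (3), and we choose $s_1$ to make this at most $\frac14$.

(a) Take $m'=m_{k-1}$ and $m''=m-m'\ge m_{k-1}^*$. Use part (a) for $k-1$ on the left, and part (b) for $k-1$ on the right. Put
$$h=\lceil g/\Lambda\rceil,\qquad e=h+2\ell .$$
Then $h$ and $e/3$ are at most $\ell\Lambda^{k-1}$, and $3m+1\le2e\le g$ for large $\ell$.

After the warm-up, keep $s_j=e$ and increase $t_j$ by $h$ per generation until it reaches $g+3m+1-e$, shortening the last increase if necessary. This takes at most $\Lambda$ generations. Each contributes at most $2A\,2^{h-e}=2A\Lambda^{-2}$ to (3), so (3) holds for large $\ell$.

On the left only $O(\ell)$ generations make any moves, each with red cost $\tilde O(1)$ and blue cost $\tilde O(\Lambda)$. On the right there are $O(\Lambda)$ generations, each with both costs $\tilde O(1)$. Lemma 3.4 gives the result.

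(b) Take $m'=m_k$ and $m''=m-m'\ge m_k$. Use part (a), just proved, on the left, and the same with the colours exchanged on the right. Perform only the warm-up, with $e=\lceil(g+3m+1)/2\rceil\le g$.

There are $O(\ell)$ generations, so both resulting costs are $\tilde O(1)$ and the peak is $\tilde O(\Lambda)$. The resulting exponent is $g$ or $g+1$, and we discard any surplus seeds. $\square$

**Example 3.6.** Write $\kappa=\kappa_-$ and $k=\kappa-1$, so that $p\ge m_k^*$. By *block* $\ell$ we mean the cascade which starts from one seed of size $p$ and applies the $(p,\Lambda^k)$-multiplier of Lemma 3.5(b) for $\Lambda$ generations.

The peak of this block is at most $\ell^C\Lambda$, where $C$ depends only on $p$. Its final generation consists of $2^{\Lambda^\kappa}$ disjoint cells, and those produced by its last move are still seeds when it ends. Since $\mathcal P_n$ has $n+p$ vertices, the block ends at a step $n\ge2^{\Lambda^\kappa}$.

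First let the margin be a constant $\lambda$. Take $i_0=0$ and $\mu=\lambda$. One pull gives a seed, and we run block $\ell$ for the largest $\ell$ with $(1+\ell^C2^\ell)\lambda\le\theta$. Then $\Lambda=\lambda^{-1+o(1)}$, and the diameter is at least $\frac35L$ for $2^{\Lambda^\kappa}$ steps. This proves the lower bound in Theorem 1.4.

Now suppose that $\sigma>1/\kappa$. Choose $\tau>1/\kappa$ such that $\lambda_i\le(\log_2i)^{-\tau}$ for all large $i$. Take a large $\ell_0$, and then a sufficiently large $i_0$. After one pull, run blocks $\ell_0,\ell_0+1,\dots$, each from a seed left by its predecessor.

Block $\ell$ begins after step $2^{(\Lambda/2)^\kappa}$, so it may use $\mu=(\Lambda/2)^{-\tau\kappa}$. All offsets are then at most
$$\sum_{\ell\ge\ell_0}(1+\ell^C2^\ell)\,2^{-(\ell-1)\tau\kappa}.$$
As $\tau\kappa>1$, this is less than $\theta$ for large $\ell_0$. Every block ends with a bridge, so no rule is safe. This proves the negative part of Theorem 1.3.

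## 4 A Convergent Scheme Based on Counters

The construction above gains by placing many vertices in cells of low dimension. We now give a rule which watches all such cells.

If the relative interiors of two cells meet, then the later cell lies in the earlier one. Call a cell of positive dimension *primary* if it lies in no other cell of the same dimension. This is decided when the cell first appears. Distinct primary cells of the same dimension have disjoint relative interiors.

**Method 4.1.** Give each primary cell a counter, initially zero. Increase it by one whenever a new vertex is placed in the relative interior of the cell. At a controlling step $i$:

- Select a primary cell $F$ with the largest counter, and reset this counter to zero.
- If a longest current edge in $F$ has length at least $\eta\delta_{i-1}$, bisect it at its midpoint. Otherwise bisect a longest edge of the partition at its midpoint.

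The rule does not depend on the margins. We shall prove the following bound for it.

**Lemma 4.2.** *Use Method 4.1 with simultaneous free bisections. Let $n\ge1$ and $0<\delta\le L/2$, and suppose that $\delta_n>\delta$. Put*
$$\lambda=\lambda_n,\qquad\rho=1-\lambda\eta^2/4,\qquad\gamma=\lceil\log_\rho(\eta\delta/L)\rceil .$$
*Then $\log n\le C\gamma^{\kappa_+}\log\big(L/(\lambda\delta)\big)$, where $C$ depends only on $p,q,\eta$.*

For fixed $\delta/L$ this reads
$$\log n=O\big(\lambda_n^{-\kappa_+}\log(1/\lambda_n)\big).$$
Taking $\delta=L/2$ gives the upper bound in Theorem 1.4. If a run is not exhaustive, then the estimate holds for all $n$, which forces $\sigma\ge1/\kappa_+$. Since $\kappa_-\to\infty$ as $p\to\infty$, Theorem 1.3 follows as well.

We first bound the counters. This is the zeroing game of Dietz and Sleator [4] and of Levcopoulos and Overmars [8], and we include the standard argument.

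**Lemma 4.3.** *Up to step $n$, no counter exceeds $pq(1+\log(n+1))$.*

*Proof.* A step increases at most one counter in each dimension, so the total increase between resets is at most $pq$. Let $A_j(t)$ be the mean of the $j$ largest counters just after the $t$th reset, padding with zeros, and let $A_j(0)=0$.

Just before this reset, the $j+1$ largest counters had mean at least $A_j(t)$. Hence $A_j(t)\le A_{j+1}(t-1)+pq/(j+1)$. Iterating gives $A_1(t)\le pq\log(t+1)$, and at most $pq$ is added before the next reset. $\square$

Let $V_k$ be the largest number of vertices of $\mathcal P_n$ lying in a $k$-dimensional cell which has appeared by step $n$. The proof in [3] bounds the number of edges quadratically in the number of vertices. The following lemma replaces that estimate.

**Lemma 4.4.** *Let $F$ be a $k$-dimensional face of $\mathcal P_{t_0}$, with $k\ge2$, and let $t_0\le t\le n$. If $F$ contains $m$ vertices of $\mathcal P_t$, then it contains at most $2p^2V_{k-2}\,m$ edges of $\mathcal P_t$.*

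*Proof.* For a vertex $\mathbf x\in F$ of $\mathcal P_t$, the dimension of $C_s(\mathbf x)$ is nonincreasing in $s$ and is zero at $s=t$. Let $s(\mathbf x)$ be the first $s\ge t_0$ at which it is at most $k-2$. Charge each edge $\{\mathbf x,\mathbf y\}$ in $F$ to an end $\mathbf x$ with $s(\mathbf x)\ge s(\mathbf y)$.

Fix $\mathbf x$ and put $s=s(\mathbf x)$. We claim that $\mathbf x$ lies in at most four $k$-faces of $\mathcal P_s$ in $F$. If $s=t_0$, the only such face is $F$. Otherwise $\dim C_{s-1}(\mathbf x)\ge k-1$. Then $\mathbf x$ lies in at most two $k$-faces of $\mathcal P_{s-1}$ in $F$, and step $s$ splits each into at most two.

Every edge $\{\mathbf x,\mathbf y\}$ charged to $\mathbf x$ lies in one of these faces, because $\mathcal P_t$ refines $\mathcal P_s$. Since $s(\mathbf y)\le s$, the point $\mathbf y$ lies in a $(k-2)$-face of it. This leaves at most $4\binom{k+1}2V_{k-2}\le2p^2V_{k-2}$ choices for $\mathbf y$. $\square$

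*Proof of Lemma 4.2.* Every step $i\le n$ bisects an edge of length at least $\eta\delta_{i-1}>\eta\delta$, with $\alpha\in[\lambda,1-\lambda]$. Both parts of the edge have length at least $\lambda\eta\delta$, so
$$V_0=1,\qquad V_1\le1+L/(\lambda\eta\delta).$$

Let $F$ be a primary cell of dimension $k\ge2$. Once it has appeared, let $D_i$ be the largest length of an edge of $\mathcal P_i$ in $F$. Say that step $i\le n$ is in *phase* $j$ if $\rho^{j+1}L<D_{i-1}\le\rho^jL$. During this phase, call an edge in $F$ *big* if it is longer than $\rho^{j+1}L$. By (1), no big edge is created during the phase.

An *insertion* is a step which places its new vertex in the relative interior of $F$. It bisects an edge in $F$, so insertions occur only in phases $j<\gamma$.

Let $B$ be the least integer greater than $pq(1+\log(n+1))$. Consider $B$ consecutive insertions in one phase, the first at step $i$. By Lemma 4.3, $F$ is selected at some step $i'>i$, no later than the last of them. Either step $i'$ bisects a longest edge in $F$, or
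$$D_{i'-1}<\eta\delta_{i'-1}\le\eta\delta_{i-1}\le D_{i-1}.$$
In both cases a big edge is bisected during steps $i,\dots,i'$. A phase starting with $E$ edges in $F$ therefore has fewer than $B(E+1)$ insertions.

The boundary of $F$ contains at most $pV_{k-1}$ vertices. Let $m$ be $pV_{k-1}$ plus the number of insertions so far, which bounds the number of vertices in $F$. By Lemma 4.4, one phase increases $m$ to at most
$$m+B(2p^2V_{k-2}m+1)\le4p^2BV_{k-2}\,m .$$
Every $k$-dimensional cell lies in a primary one of the same dimension, so
$$V_k\le pV_{k-1}\,(4p^2BV_{k-2})^\gamma .$$

Put $M=\log(L/(\lambda\delta))>1$. Induction on $k$ gives $\log V_k=O(\gamma^{\lfloor k/2\rfloor}(M+\log B))$. As $V_{p-1}=n+p$, the number $x=1+\log(n+1)$ satisfies $x\le G(M+\log x)$ for some $G=O(\gamma^{\kappa_+})$. Using $\log x\le x/(2G)+\log(2G)$, we get $x\le2G(M+\log(2G))$. Finally $\log\gamma=O(M)$, which completes the proof. $\square$

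## 5 Revisiting the Longest Edge

We first prove that longest-edge rules are safe under the conditions of Theorems 1.1 and 1.2. We follow the phase argument of [3, Lemma 3.9], with a sharper count when free steps split only one simplex.

Suppose that $\mathcal P_n$ has $E$ edges, and put $n'=n+qE$. Call an edge *big* if it is longer than $(1-\lambda_{n'}\eta^2/4)\delta_n$. By (1), or by the condition on radial subdivisions, none of the steps $n+1,\dots,n'$ creates a big edge. Each controlling step removes one as long as any remain, so all are gone by step $n'$.

The *phase* ends as soon as they are gone, and the next phase begins. If $n'_j$ is the value of $n'$ for the $j$th phase, then the sequence is exhaustive provided that
$$\sum_j\lambda_{n'_j}=\infty.\tag{4}$$

For simultaneous bisections, $E\le\binom{n+p}2$, so $n'+p\le q(n+p)^2$. Hence $n'_j\le(pq)^{2^j}$, and (4) holds if $\sum\lambda_i/(i\log i)=\infty$.

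For single bisections or radial subdivisions, let a phase start with $S$ subsimplices. Then $n\le S$ and $E\le p^2S$. Give a subsimplex with $z$ big edges the weight $2^z$. A controlling step in the phase bisects a big edge, so it does not increase the total weight. A free step increases it by at most $p2^{p^2}$.

The phase thus ends with at most $2^{p^2}(1+qp^3)S$ subsimplices. Hence $n'_j\le C^j$ for a constant $C$, and (4) holds if $\sum\lambda_i/i=\infty$. This completes the proof of Theorem 1.1. The following example completes that of Theorem 1.2.

**Example 5.1.** Let $p\ge6$ and $\sum\lambda_i/(i\log i)<\infty$. We use simultaneous bisections against any longest-edge rule, again with $\delta_{i_0}=1$.

Suppose that we have $N$ edges of length at least $t$, where $N$ exceeds a large constant. Let $\mu$ be the current margin, and assume that $t-7\mu\ge\max\{2\eta,\frac35\}$. We describe a round which produces $\lfloor N/4\rfloor^2$ edges of length at least $t-7\mu$.

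Apply the passes in the proof of Lemma 3.2 to $8^6$ of the edges, stopping at size six. We change the second move so that $\|\mathbf u'-\mathbf v'\|=t-3\mu$. This is allowed because $t-\mu\le\|\mathbf u'-\mathbf v\|\le1$, so that the fraction kept lies in $[\mu,1-\mu]$.

In $O(1)$ steps we obtain a face whose six vertices are each within $\mu$ of $\mathbf u'$ or $\mathbf v'$. Its diameter is less than $t$. No controlling step can therefore bisect an edge in it while one of the original $N$ edges remains.

As in Lemma 3.4, after at most one more move we can split its vertices between two triangles, each having a vertex within $\mu$ of $\mathbf u'$ and another within $\mu$ of $\mathbf v'$. In each triangle, pull the third vertex to the edge joining these two. Pull the resulting vertex to the same edge, and continue for $2\lfloor N/4\rfloor$ moves in all. The new vertices lie alternately within $2\mu$ of $\mathbf u'$ and of $\mathbf v'$.

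By (2), the round removes at most $N/2+O(1)$ of the original edges, so the face is not disturbed. There are no cross steps, and the argument of Lemma 3.4 shows that every new vertex in one triangle is joined to every new vertex in the other. This gives the required edges.

Lemma 2.1 supplies a large constant number $N_0$ of edges of length $1-O(\lambda_{i_0})$. Repeating the round gives $N_{j+1}\ge N_j^{3/2}$. A partition with $N_j$ edges has at least $\sqrt{N_j}$ vertices, so for large $N_0$, round $j$ begins after step
$$n_j:=\max\big\{i_0,\lceil2^{(3/2)^j}\rceil\big\}.$$
The total loss of length is at most $O(\lambda_{i_0})+7\sum_j\lambda_{n_j}$. By condensation and dominated convergence, this tends to zero as $i_0\to\infty$. For large $i_0$ every round can thus be carried out, and the sequence is not exhaustive.

## 6 Conclusion

A fixed margin is not necessary for exhaustivity, but the margin can only be allowed to vanish slowly. When free steps split one simplex, we have found the exact condition, and no rule improves on the longest edge. For simultaneous bisections in dimension at least five, a rule based on counters tolerates much smaller margins than the longest edge does. It is safe in all dimensions for exactly those margin sequences which admit safe rules in all dimensions.

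In a fixed dimension, our exponents $\kappa_-$ and $\kappa_+$ agree only for triangles and tetrahedra, and we have not closed the gap for $p\ge5$. Our counter examples do not cover $q=2$ or $\eta\ge\frac12$. The analysis of Method 4.1 requires every partition to be a triangulation, so it does not cover runs which mix single and simultaneous free bisections.

## References

[1] Karim A. Adiprasito, Daniel Kalmanovich, and Yaar Solomon, *Degenerating orbits of the longest edge bisection process*, arXiv:2609.08846 (2026).

[2] Stefan Bundfuss and Mirjam Dür, *Algorithmic copositivity detection by simplicial partition*, Linear Algebra and its Applications **428** (2008), 1511–1523.

[3] Peter J.C. Dickinson, *On the exhaustivity of simplicial partitioning*, Journal of Global Optimization **58** (2014), 189–203. Statement numbers refer to the preprint of August 17, 2012.

[4] Paul F. Dietz and Daniel D. Sleator, *Two algorithms for maintaining order in a list*, Proceedings of the 19th ACM Symposium on Theory of Computing (1987), 365–372.

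[5] Reiner Horst, *On generalized bisection of n-simplices*, Mathematics of Computation **66** (1997), 691–698.

[6] Baker Kearfott, *A proof of convergence and an error bound for the method of bisection in $\mathbb R^n$*, Mathematics of Computation **32** (1978), 1147–1153.

[7] Sergey Korotov, *The longest-edge bisection algorithm may produce degenerating tetrahedra*, arXiv:2608.23139 (2026).

[8] Christos Levcopoulos and Mark H. Overmars, *A balanced search tree with O(1) worst-case update time*, Acta Informatica **26** (1988), 269–277.

[9] Hoang Tuy, *Effect of the subdivision strategy on convergence and efficiency of some global optimization algorithms*, Journal of Global Optimization **1** (1991), 23–36.
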